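\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Confidence bands and records]{Optimal asymptotic confidence bands for copulas and multivariate distribution functions based on the number of records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the first-order Eicker--Jaeschke law to every distribution on $\R^d$ with continuous margins. Uniformly over these distributions, the maximum of the standardized empirical process is asymptotic to $\sqrt{2\log N_n}$. Here $N_n$ is an observable rank statistic, the number of record orthants of the sample. The same quantity gives the exact detection boundary around each distribution. For smooth bivariate copulas with unknown margins, we deduce data-driven simultaneous confidence bands, based on the local linear kernel estimator, which are optimal in the sense of Deheuvels and Mason, uniformly in bandwidth and up to the boundary.
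\end{abstract}

\maketitle

\section{Introduction}

Let $(X,Y)$ have distribution function $H$ and continuous margins $F$ and $G$. Its copula $C$ is the distribution function of $(U,V)=(F(X),G(Y))$. Following Deheuvels and Mason \cite{DM}, a band $\hat C_n\pm w_n$ is called \emph{optimal} (at the asymptotic level 100\%) if
\begin{equation}\label{opt}
\sup|\hat C_n-C|/w_n\stackrel{\PP}{\longrightarrow}1 .
\end{equation}
Its simultaneous coverage probability then tends to one when $w_n$ is multiplied by $1+\epsilon$, and to zero when $w_n$ is multiplied by $1-\epsilon$.

Ba, Seck and Lo \cite{BSL} raised the problem of constructing such bands for copulas. They proposed a constant half-width $A\sqrt{2\log\log n/n}$, where $0<A\le3$ comes from a law of the iterated logarithm. However, for the usual bandwidths and smooth copulas, $\sqrt n\sup|\hat C_n-C|$ is bounded in probability \cite{OGV}, so no value of $A$ gives \eqref{opt}. In this paper we solve their problem with bands proportional to the local standard deviation. The right multiplier depends on the copula, even in order of magnitude, but it can be read off the sample by counting records.

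The main difficulty is present even when the margins are known. On the line, Eicker \cite{Ei} and Jaeschke \cite{Ja} showed that the maximum of the standardized empirical process is asymptotic to $\sqrt{2\log\log n}$. For $d\ge2$ this maximum is no longer distribution-free. Alexander \cite{Al} and Gin\'e and Koltchinskii \cite{GK} gave general bounds for standardized processes, and sharp results in particular cases such as the uniform law on the cube. For that law, Einmahl \cite{Em} found the limit distribution of the untruncated maximum. Walther \cite{Wa} obtained sharp detection results for the related scan over rectangles. For copulas, Berghaus, B\"ucher and Volgushev \cite{BBV} proved weak convergence under the weights $\min(u,v,1-u,1-v)^{\gamma}$, $\gamma<1/2$, which stop short of standardization. We know of no earlier result giving the exact growth of the maximum for an arbitrary multivariate distribution, or for the studentized empirical copula.

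We now define the estimator. Given an i.i.d.\ sample $(X_i,Y_i)$, $i\le n$, let $(\hat U_i,\hat V_i)$ be the ranks divided by $n$, and let $C_n$ be their empirical distribution function. Let $k$ be a bounded symmetric density on $[-1,1]$. The local linear kernel of Chen and Huang \cite{CH} is
$$
k_{u,h}(t)=\frac{k(t)(a_2-a_1t)}{a_0a_2-a_1^2}\,\I\Big\{\frac{u-1}h<t<\frac uh\Big\},\qquad a_j=\int_{(u-1)/h}^{u/h}t^jk(t)\,dt .
$$
Put $\bar u=\min(u,1-u)$. As in \cite{OGV,BSL}, we shrink the bandwidths to $h_1=h\sqrt{\bar u}$ and $h_2=h\sqrt{\bar v}$, and set
\begin{equation}\label{LL}
\hat C_{n,h}(u,v)=\iint C_n(u-sh_1,v-th_2)\,k_{u,h_1}(s)\,k_{v,h_2}(t)\,ds\,dt,\qquad \hat C_{n,0}=C_n .
\end{equation}

Our central result is a lower bound valid for every distribution. The classical method uses many almost disjoint sets, and for a general distribution there is no evident way to choose them among orthants. We obtain a least favourable mixture from a variational problem instead.

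Section 2 states the results and gives examples. Section 3 contains the proofs, apart from the construction of the mixture, which is in Appendix A.

\section{Main results and applications}

\subsection{Results}

Theorem \ref{t1} gives the growth of the standardized maximum, Theorem \ref{t2} shows that no procedure can do better, and Theorem \ref{t3} gives the bands for copulas.

Let $\mathcal H_d$ be the set of distribution functions on $\R^d$ with continuous margins. Let $Z_1,Z_2,\dots$ be i.i.d.\ from $H\in\mathcal H_d$, and let $H_n$ be the empirical distribution function. An open orthant $\{y:y_j<x_j\text{ for all }j\}$, with $x\in(-\infty,\infty]^d$, is a \emph{record orthant} if, for some $0\le i\le n$, it is maximal among the orthants of this form containing none of $Z_1,\dots,Z_i$. Let $N_n$ be the number of distinct record orthants. Their corners are the generators studied by Fill and Naiman \cite{FN} for independent coordinates.

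Call $Z_i$ a \emph{record} if no earlier observation is smaller in every coordinate. For $d=1,2$, each record creates exactly $d$ new record orthants, so
\begin{equation}\label{rec}
N_n=1+d\times(\text{number of records among }Z_1,\dots,Z_n).
\end{equation}
In every dimension $\log n\le\E N_n\le(n+1)^d$, the lower bound coming from the records of one coordinate.

\begin{theorem}\label{t1}
Let
$$
T_n=\sup_{x\in\R^d}\frac{\sqrt n\,|H_n(x)-H(x)|}{\big[H_n(x)\{1-H_n(x)\}\vee n^{-1}\log^2N_n\big]^{1/2}} .
$$
For each $d\ge1$ there is a constant $c_d$ such that
$$
\sup_{H\in\mathcal H_d}\PP\Big(\big|T_n-\sqrt{2\log N_n}\big|>c_d\sqrt{\log\log N_n}\Big)\longrightarrow0 .
$$
Moreover $N_n\to\infty$ and $T_n/\sqrt{2\log N_n}\to1$ in probability, uniformly in $H$.
\end{theorem}

This gives an optimal band for every $H\in\mathcal H_d$, singular or not. The floor $n^{-1}\log^2N_n$ keeps the denominator away from zero. The proof shows that the value $\sqrt{2\log N_n}$ is already reached where the floor is inactive.

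For the next result put $\ell_n=\log\E_HN_n$ and
$$
\Delta_n(H',H)=\sup_x\frac{\sqrt n\,|H'(x)-H(x)|}{\sqrt{2\ell_n}\,\big[H(x)\{1-H(x)\}\vee \ell_n^2/n\big]^{1/2}} .
$$

\begin{theorem}\label{t2}
Consider the minimax testing risk
$$
\inf_\phi\Big[\E_H\phi+\sup\big\{\E_{H'}(1-\phi):H'\in\mathcal H_d,\ \Delta_n(H',H)\ge\gamma\big\}\Big],
$$
where $\phi$ ranges over all tests based on $n$ observations. Uniformly in $H\in\mathcal H_d$, it tends to $1$ if $\gamma<1$ and to $0$ if $\gamma>1$.
\end{theorem}

We return to bivariate copulas with unknown margins, under the following condition.
\begin{itemize}
\item[(S)] $C$ is three times continuously differentiable on $(0,1)^2$ and, for some $\kappa<\infty$,
$$|C_{uuu}|\le\kappa\,\bar u^{-2},\qquad|C_{vvv}|\le\kappa\,\bar v^{-2},\qquad C_{uv}\le\kappa\,(\bar u\bar v)^{-1/2}.$$
\end{itemize}
The asymptotic variance of $\sqrt n\,C_n(u,v)$ is $\sigma^2(u,v)=\Var\psi_{u,v}$, where
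$$
\psi_{u,v}=\I\{U\le u,V\le v\}-C_u(u,v)\I\{U\le u\}-C_v(u,v)\I\{V\le v\}.
$$
Let $N_n^*$ be the number of $i\le n$ such that at least one of the four quadrants with vertex $(X_i,Y_i)$ contains no earlier observation. Put $\hat\ell_n=\log N_n^*$. With $s=(\bar u\hat\ell_n/n)^{1/2}$, let
$$
\hat C_u(u,v)=\frac{C_n(u+s,v)-C_n(u-s,v)}{2s}\quad\text{if }\bar u\ge\hat\ell_n/n,
$$
and $\hat C_u(u,v)=0$ otherwise. Define $\hat C_v$ likewise. Let $\hat\sigma_n^2(u,v)$ be the empirical variance of the $n$ numbers
$$
\I\{\hat U_i\le u,\hat V_i\le v\}-\hat C_u(u,v)\I\{\hat U_i\le u\}-\hat C_v(u,v)\I\{\hat V_i\le v\}.
$$
The half-width of our band, which depends only on the ranks, is
$$
w_n(u,v)=\Big[\frac{2\hat\ell_n}{n}\Big(\hat\sigma_n^2(u,v)\vee\frac{\hat\ell_n^{\,2}}{n}\Big)\Big]^{1/2}.
$$

\begin{theorem}\label{t3}
Assume {\rm(S)} and let $\delta_n\to0$. For any data-driven local bandwidth $\hat h=\hat h_n(u,v)\ge0$ with $\hat h^2\le\delta_nw_n(u,v)$,
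$$
\sup_{0<u,v<1}\frac{|\hat C_{n,\hat h}(u,v)-C(u,v)|}{w_n(u,v)}\stackrel{\PP}{\longrightarrow}1 .
$$
Hence, for every $\epsilon\in(0,1)$, the simultaneous coverage probability of $\hat C_{n,\hat h}\pm(1+\epsilon)w_n$ tends to $1$, and that of $\hat C_{n,\hat h}\pm(1-\epsilon)w_n$ tends to $0$.
\end{theorem}

\begin{remark}
When $\hat\ell_n$ is of order $\log\log n$ and $\sigma(u,v)>0$, the bandwidth condition at $(u,v)$ reads $\sqrt n\,\hat h^2=o(\sqrt{\log\log n})$. This is the condition used for the bias in \cite{BSL}.
\end{remark}

\subsection{Examples}

Condition (S) holds for the Frank copulas, which are smooth on the closed square. It also holds for the Gaussian, Student and Clayton ($\theta>0$) copulas. The bound on $C_{uv}$ is in \cite[Appendix D]{OGV}. For the other bounds, note that $C_u$ has two derivatives, bounded uniformly in $(u,v)$, with respect to
$$s=\Phi^{-1}(u),\qquad s=\operatorname{arsinh}\big(t_\nu^{-1}(u)/\sqrt\nu\big),\qquad s=\log u,$$
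respectively. In each case $\bar u|s'(u)|$ and $\bar u^2|s''(u)|$ are bounded. Direct differentiation also gives (S) for the Clayton copula $(u^{-\theta}+v^{-\theta}-1)_+^{-1/\theta}$ with $-1/3<\theta<0$.

By \eqref{rec}, in the plane $\E N_n\asymp\E[1/\{C(U,V)\vee n^{-1}\}]$. Applying this in the four orientations, and using Lemma \ref{l1}(d) below, we obtain the half-width at a point where $\sigma>0$:
$$
\begin{array}{l|c|c}
\text{Copula}&\log N_n^*&w_n\\ \hline
\text{Student}&\sim\log\log n&\sim\sigma\sqrt{2\log\log n/n}\\
\text{Frank, independence}&\sim2\log\log n&\sim\sigma\sqrt{4\log\log n/n}\\
\text{Clayton, }-1/3<\theta<0&\asymp\log n&\asymp\sigma\sqrt{\log n/n}
\end{array}
$$
Indeed, the Student copula is tail dependent at all four corners, so that $C\asymp u\wedge v$ in each orientation. For the Frank copula $C\asymp uv$. In the last case $\PP\{C(U,V)\le t\}\asymp t^{1+\theta}$, so that $\E N_n\asymp n^{|\theta|}$.

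Theorems \ref{t1} and \ref{t2} also apply to the vectors $(Z_i,-Z_i)\in\R^{2d}$. They then give the exact growth and detection boundary of the standardized scan over all axis-parallel boxes, under any null distribution in $\mathcal H_d$.

\subsection{Concluding remarks}
The $\log\log n$ of the univariate theory is thus the logarithm of the number of records, and in this form the law holds in every dimension. Theorem \ref{t3} needs some condition on $C$: for $C(u,v)=u\wedge v$ one has $|C_n-C|\le1/n$, and the limit is $0$ for $\hat h=0$. We do not obtain limit distributions, which would be needed for bands at a prescribed level below 100\%.

\section{Proofs}

By the probability integral transform we may assume that $H$ has uniform margins, and identify a coordinate $+\infty$ with $1$. Let $\mu$ be the law of $Z_1$, and put
$$
Q_x=\{y\in[0,1]^d:y\le x\},\qquad f(x)=H(x)\vee n^{-1},
$$
$$
\alpha_n(\varphi)=n^{-1/2}\sum_{i\le n}\{\varphi(Z_i)-\mu\varphi\},\qquad\alpha_n(x)=\alpha_n(\I_{Q_x}).
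$$
Throughout, $n$ is large. The letter $c$ denotes positive constants depending only on $d$, and on $\kappa$ when (S) is assumed. We write ``w.h.p.'' for ``with probability tending to one''. All suprema are over Borel sets of Euclidean parameters, hence universally measurable.

\subsection{A measure that counts record orthants}
For $J\subset\{1,\dots,d\}$ and points $\mathbf y=(y^j)_{j\in J}$, let $z(\mathbf y)$ have $j$th coordinate $y^j_j$ if $j\in J$, and $1$ otherwise. Define
$$
\Gamma_J(B)=\mu^{\otimes J}\{\mathbf y:z(\mathbf y)\in B,\ y^j\le z(\mathbf y)\text{ for all }j\in J\},
$$
so that $\Gamma_\emptyset$ is the unit mass at $\mathbf 1=(1,\dots,1)$. Let
$$
\omega(dz)=\sum_Jf(z)^{-|J|}\,\Gamma_J(dz),
$$
and let $\|\omega\|$ be its total mass. The next lemma uses counting arguments in the style of Clarkson and Shor \cite{CS}. For (a), compare \cite[Lemma 7.2]{FN}.

\begin{lemma}\label{l1}
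\begin{itemize}
\item[(a)] $c^{-1}\E N_n\le\|\omega\|\le c\,\E N_n$.
\item[(b)] For every $x$, $\ \omega\{z\ge x:f(z)\le(d+1)f(x)\}\ge(d+1)^{-d}$.
\item[(c)] For every $z$ and $L\ge1$, $\ \omega\{x\le z:f(z)\le Lf(x)\}\le(1+L)^d$.
\item[(d)] $\log N_n-\log\E N_n=O_\PP(1)$, uniformly in $H$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Almost surely no coordinate has ties. An empty orthant is maximal exactly when each of its finite faces is blocked by an observation. Let $J$ index these faces, with $r=|J|\ge1$. The orthant is determined by its $r$ distinct blocking observations. It is a record orthant exactly when it is empty at the time $i$ when the last of them arrives. Therefore
$$
\E N_n=1+\sum_{J\ne\emptyset}r!\int\sum_{i=r}^n\binom{i-1}{r-1}(1-H)^{i-r}\,d\Gamma_J .
$$
The inner sum equals $H^{-r}\,\PP\{\mathrm{Bin}(n,H)\ge r\}$, extended by continuity at $H=0$. This lies between constant multiples of $f^{-r}$.

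(b) Put $\delta=f(x)$. Starting from $x$, we raise the coordinates $j=1,\dots,d$ in turn, at random. If raising coordinate $j$ to $1$ adds mass less than $\delta$ to the current orthant, we do so. Otherwise, consider the slice of mass exactly $\delta$ that can be added by raising this coordinate. We draw $y^j$ from $\mu$ conditioned on the slice, and raise the coordinate to $y^j_j$.

Let $J$ be the set of steps at which a point is drawn. The final corner is $z(\mathbf y)$. It dominates $x$ and every $y^j$, and it has mass at most $H(x)+d\delta$, so it lies in the set $B$ considered in (b). On the event that $J$ is a given set, $\mathbf y$ has density at most $\delta^{-|J|}$ with respect to $\mu^{\otimes J}$. Hence $1\le\sum_J\delta^{-|J|}\Gamma_J(B)\le(d+1)^d\omega(B)$.

(c) We have $\Gamma_J(Q_z)\le H(z)^{|J|}$, so the measure in question is at most $\sum_JL^{|J|}$.

(d) The upper bound on $N_n$ is Markov's inequality. For the lower bound, fix $L\ge1$ and $x$, and let $i=\lfloor1/(Lf(x))\rfloor\le n$. The event $D$ that $Q_x$ contains none of $Z_1,\dots,Z_i$ has probability at least $1-1/L$. On $D$, raise the coordinates of $x$ in turn as far as emptiness allows. This yields a record orthant, with corner $z\ge x$.

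If $Z_{i+1}$ falls in this orthant but not in $Q_x$, it must be one of the at most $d$ observations that block the same procedure run on $Z_1,\dots,Z_{i+1}$. By exchangeability,
$$\E[\{H(z)-H(x)\}\I_D]\le d/(i+1)\le dLf(x).$$
So, with probability at least $1-(d+1)/L$, some record corner $z\ge x$ has $f(z)\le2L^2f(x)$. By Fubini's theorem and Markov's inequality, with probability at least $1-2(d+1)/L$ this holds for a set of $x$ of $\omega$-measure at least $\|\omega\|/2$. Then (c) gives $N_n(1+2L^2)^d\ge\|\omega\|/2$, and we conclude by (a).
\end{proof}

\subsection{Upper and lower bounds}
As in \cite{GK}, the upper bound comes from concentration on classes with small envelopes. The measure $\omega$ takes the place of a partition into such classes.

\begin{lemma}\label{l2}
Let $\mathcal F$ be a class of functions with variance at most $s^2$ that vanish outside a set $S$. Suppose that each is a linear combination of at most four indicators of boxes, with coefficients bounded by $M$. For $t\ge1$, with probability at least $1-e^{-t}$,
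$$
\sup_{\varphi\in\mathcal F}|\alpha_n(\varphi)|\le s\sqrt{2t}+cM\big(\sqrt{\mu(S)}+t/\sqrt n\big).
$$
\end{lemma}

\begin{proof}
As there are no ties, passing to a countable dense set of parameters changes the supremum $W$ by at most $cM/\sqrt n$. The maximal inequality for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW}, with envelope $\I_S$, gives $\E W\le cM\sqrt{\mu(S)}$. The centred functions are bounded by $B=8M$. Bousquet's inequality \cite{Bo} states that, with probability at least $1-e^{-t}$,
$$
W\le\E W+\{2t(s^2+2B\,\E W/\sqrt n)\}^{1/2}+Bt/(3\sqrt n).
$$
The right side is at most $2\E W+s\sqrt{2t}+4Bt/(3\sqrt n)$.
\end{proof}

\begin{proposition}\label{p1}
Let $\ell\ge\log\E N_n$. Put $s_\beta^2=H(1-H)\vee\beta/n$ and $\tilde H=H\vee\ell^2/n$.
\begin{itemize}
\item[(a)] For $\beta,t\ge1$, $\ \PP\{\sup_x|\alpha_n(x)|/s_\beta(x)>\sqrt{2t}+c(1+t/\sqrt\beta)\}\le ce^{\ell-t}$.
\item[(b)] Let $\delta>0$. With probability at least $1-ce^{-\ell}$, all $x'\le x$ with $H(x)-H(x')\le\delta\tilde H(x)$ satisfy
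$$|\alpha_n(x)-\alpha_n(x')|\le c(1+\sqrt{\delta\ell})\,\tilde H(x)^{1/2}.$$
\end{itemize}
\end{proposition}

\begin{proof}
(a) For each $z$, apply Lemma \ref{l2} with $S=Q_z$ to the functions $\I_{Q_x}/s_\beta(x)$ such that $x\le z$, $f(z)\le(d+1)f(x)$ and $H(x)\le1/2$. Here $s=1$ and $M\le\min\{cf(z)^{-1/2},\sqrt{n/\beta}\}$. Let $D_z$ be the exceptional event. If the bound fails at some $x$ with $H(x)\le1/2$, then Lemma \ref{l1}(b) gives $\int\I_{D_z}\,\omega(dz)\ge(d+1)^{-d}$. By Markov's inequality, this has probability at most $c\|\omega\|e^{-t}\le ce^{\ell-t}$.

Group the points with $H(x)>1/2$ according to $2^{-i-1}<\{1-H(x)\}\vee n^{-1}\le2^{-i}$. In the $i$th group, $1-\I_{Q_x}$ vanishes outside $\{y:\max_jy_j>1-2^{-i}\}$, which has mass at most $d2^{-i}$. Apply Lemma \ref{l2} to each group. There are at most $c\log n\le ce^\ell$ groups.

(b) Repeat the first argument, for all $x$, with the functions $(\I_{Q_x}-\I_{Q_{x'}})/\tilde H(x)^{1/2}$, $s^2=\delta$ and $t=2\ell$.
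\end{proof}

Taking $(\beta,t)=(\ell^2,\ell+\sqrt\ell)$ and $(\beta,t)=(\ell,2\ell)$ in (a), we find that w.h.p.
\begin{equation}\label{up}
\sup|\alpha_n|/s_{\ell^2}\le\sqrt{2\ell}+c,\qquad\sup|\alpha_n|/s_\ell\le c\sqrt\ell .
\end{equation}
The lower bounds rest on the next proposition, which is proved in Appendix A.

\begin{proposition}\label{p2}
There are constants $c_0,\lambda_0$, depending only on $d$, with the following property. Let $\lambda\ge\lambda_0$, and let $A\subset\{f\le\lambda^{-4}\}$ be a compact set with
\begin{equation}\label{big}
\log\omega(A)\ge\lambda/2+c_0\sqrt{\lambda\log\lambda}.
\end{equation}
Then there are a probability measure $\nu^*$ on the pairs $\tau=(g,x)$ satisfying
\begin{equation}\label{pair}
g\in A,\qquad x\ge g,\qquad\lambda^3f(g)/2\le H(x)\le\lambda^3f(g),
\end{equation}
and probability measures $\mu_\tau\le2\mu$, such that
$$
\sqrt n\,\{\mu_\tau(Q_x)-H(x)\}\ge(\sqrt\lambda-1)\sqrt{H(x)},\qquad
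d_{TV}\Big(\mu^{\otimes n},\int\mu_\tau^{\otimes n}\,\nu^*(d\tau)\Big)\le\frac3{\sqrt\lambda}.
$$
\end{proposition}

\begin{corollary}\label{cor}
In this setting, with probability at least $1-c/\log\lambda$, some pair satisfying \eqref{pair} has $\alpha_n(x)\ge(\sqrt\lambda-\sqrt{\log\lambda})\sqrt{H(x)}$.
\end{corollary}

\begin{proof}
Under $\mu_\tau^{\otimes n}$, the variable $\alpha_n(x)/\sqrt{H(x)}$ has mean at least $\sqrt\lambda-1$ and variance at most $2$. Apply Chebyshev's inequality, average over $\tau$, and use the total variation bound.
\end{proof}

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}
Here $\ell=\log\E N_n\ge\log\log n$, and all estimates are uniform in $H$.

\begin{proof}[Proof of Theorem \ref{t1}]
Let $T_n^0=\sup|\alpha_n|/s_{\ell^2}$. Take $\lambda=2\ell-c_1\sqrt{\ell\log\ell}$ and $A=\{f\le\lambda^{-4}\}$. By Lemma \ref{l1}(a), and Lemma \ref{l1}(c) with $z=\mathbf1$,
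$$\omega(A)\ge c^{-1}e^\ell-(1+\lambda^4)^d.$$
So \eqref{big} holds if $c_1=c_1(d)$ is large enough. For pairs satisfying \eqref{pair} we have $H(x)\ge\lambda^3/(2n)\ge2\ell^2/n$, and hence $s_{\ell^2}^2(x)\le H(x)$. Corollary \ref{cor} and \eqref{up} give, w.h.p.,
$$
\sqrt{2\ell}-c\sqrt{\log\ell}\le T_n^0\le\sqrt{2\ell}+c .
$$
Since $s_{\ell^2}\ge\ell/\sqrt n$, we have $|H_n-H|\le T_n^0s_{\ell^2}^2/\ell$. Also $\log N_n=\ell+O_\PP(1)$ by Lemma \ref{l1}(d). The denominator in $T_n$ is therefore $s_{\ell^2}(x)\{1+O_\PP(\ell^{-1/2})\}$, uniformly in $x$. Thus $T_n=T_n^0+O_\PP(1)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\gamma<1$. With the same $\lambda$ and $A$, the alternatives $\mu_\tau$ have continuous margins and satisfy $\Delta_n\ge(\sqrt\lambda-1)/\sqrt{2\ell}\ge\gamma$ for large $n$. So the risk is at least $1-3/\sqrt\lambda$.

Let $1<\gamma'<\gamma''<\gamma$, and reject when $\Delta_n(H_n,H)>\gamma'$. The size of this test tends to $0$ by \eqref{up}. For an alternative $H'$, choose $x$ such that $D=|H'(x)-H(x)|\ge\gamma''s_{\ell^2}(x)\sqrt{2\ell/n}$. Under $H'$, the variance of $H_n(x)$ is at most $\{s_{\ell^2}^2(x)+D\}/n\le cD^2/\ell$. By Chebyshev's inequality the power tends to $1$.
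\end{proof}

\subsection{Proof of Theorem \ref{t3}}
Now $Z_i=(U_i,V_i)$ and $H=C$. The reflections $U\mapsto1-U$ and $V\mapsto1-V$ give four orientations. They preserve (S), and they change $\psi_{u,v}$ only by a sign and an additive constant, except on the boundaries of the quadrants. These boundaries contribute $O(n^{-1/2})$ to $\alpha_n$, which is negligible below.

Let $p=p(u,v)$ be the smallest of the probabilities of the four quadrants with vertex $(u,v)$, so that $p\le\bar u\wedge\bar v$. When bounding quantities at $(u,v)$, we may reflect so that $p=C(u,v)$.

\begin{lemma}\label{l3}
Under {\rm(S)}, at every $(u,v)\in(0,1)^2$:
\begin{itemize}
\item[(a)] $C_u^{3/2}\bar u\le cC$, hence $C_u^2\bar u\le cC\,(C/\bar u)^{1/3}$, and likewise for $v$.
\item[(b)] $\sigma^2\ge p/4$, and $\E|\psi_{u,v}-\E\psi_{u,v}|^q\le cp$ for $3/2\le q\le3$.
\item[(c)] If $(\xi,\zeta)\in[0,1]^2$, $|\xi-u|\le r\sqrt{\bar u}+r^2$ and $|\zeta-v|\le r\sqrt{\bar v}+r^2$, then
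$$|C(\xi,\zeta)-C(u,v)-(\xi-u)C_u-(\zeta-v)C_v|\le cr^2.$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use Glaeser's classical argument. For $|s|\le1/2$, the function $\phi(s)=C_u(u+s\bar u,v)$ takes values in $[0,1]$ and satisfies $|\phi''|\le4\kappa$. Put $a=\phi(0)$. Taylor's formula at $s=\pm\sqrt a/2$ gives $|\phi'(0)|\le(2+\kappa)\sqrt a$; if $a=0$ this holds because $0$ is a minimum point. So $\phi\ge a/2$ on $[-\sqrt a/c,0]$, and integrating gives $C(u,v)\ge\bar ua^{3/2}/(2c)$. The bound on $\phi'(0)$ also shows that $|C_{uu}|\le c/\bar u$.

(b) The four values of $\psi_{u,v}-\E\psi_{u,v}$ have alternating sum $1$, so their squares sum to at least $1/4$. This gives the lower bound. For $q=3/2$, reflect so that $p=C$, and use (a) and Minkowski's inequality. Larger $q$ follow by boundedness.

(c) The expression is the sum of the two univariate Taylor remainders and the signed mass of the rectangle with corners $(u,v)$ and $(\xi,\zeta)$. If $\bar u\le16r^2$, then $|\xi-u|\le5r^2$, so the remainder in $u$ and the mass are $O(r^2)$. Otherwise $|\xi-u|\le\min(\bar u/2,2r\sqrt{\bar u})$, and the remainder in $u$ is $O(r^2)$ by the bound on $C_{uu}$. The same applies to $v$. If both $\bar u$ and $\bar v$ exceed $16r^2$, the mass is $O(r^2)$ by the bound on $C_{uv}$.
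\end{proof}

Let $\ell$ be the largest of the values of $\log\E N_n$ in the four orientations. By \eqref{rec} and Lemma \ref{l1}(d), $\hat\ell_n=\ell+O_\PP(1)$. Put
$$
\tilde p=p\vee\ell^2/n,\qquad\tilde\sigma^2=\sigma^2\vee\ell^2/n\asymp\tilde p,\qquad w=(\ell\tilde p/n)^{1/2}.
$$
Then $\ell/n\le\ell^{-1/2}w$ and $w\le\ell^{-1/2}\tilde p$. Proposition \ref{p1} applies with this $\ell$ in each orientation. In particular, by \eqref{up}, w.h.p.
\begin{equation}\label{marg}
|\alpha_n(u,1)|\le c\{\ell(\bar u\vee\ell/n)\}^{1/2}\quad\text{for all }u,
\end{equation}
and likewise for the second margin. All remainder terms below are uniform in $(u,v)$.

\medskip\noindent\textbf{Step 1: linearization.} Let $\epsilon_n\to0$ and $h^2=\epsilon_nw(u,v)$. We claim that, uniformly over $(u',v')\in[0,1]^2$ with $|u'-u|\le h\sqrt{\bar u}$ and $|v'-v|\le h\sqrt{\bar v}$,
\begin{equation}\label{lin}
C_n(u',v')=C(u,v)+(u'-u)C_u+(v'-v)C_v+n^{-1/2}\alpha_n(\psi_{u,v})+o_\PP(w).
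\end{equation}
Here and below the derivatives are taken at $(u,v)$.

Let $\xi$ and $\zeta$ be the order statistics of the $U_i$ and the $V_i$ of ranks $\lfloor nu'\rfloor$ and $\lfloor nv'\rfloor$, with the value $0$ at rank $0$. Then $C_n(u',v')=H_n(\xi,\zeta)$ and $|H_n(\xi,1)-u'|\le1/n$. By \eqref{marg},
$$|\xi-u|\le h\sqrt{\bar u}+c\{(\bar u+|\xi-u|)\ell/n\}^{1/2}+c\ell/n,$$
and similarly for $\zeta$. So Lemma \ref{l3}(c) applies with $r=c(h+\sqrt{\ell/n})$, and $r^2=o(w)$. Let
$$\psi'=\I\{U\le\xi,V\le\zeta\}-C_u\I\{U\le\xi\}-C_v\I\{V\le\zeta\}.$$
Its empirical mean is $C_n(u',v')-u'C_u-v'C_v+O(1/n)$, and its $\mu$-integral is $C(u,v)-uC_u-vC_v+O(r^2)$. It remains to show that $\alpha_n(\psi'-\psi_{u,v})=o_\PP(\sqrt{\ell\tilde p})$.

Reflect so that $p=C$, and let $z=(\xi\vee u,\zeta\vee v)$. By Lemma \ref{l3}(a) and (c), both $C(z)$ and $C(\xi,\zeta)$ are within $c(r\sqrt p+r^2)=o(\tilde p)$ of $p$. Proposition \ref{p1}(b), with $\delta\to0$, applied to $(u,v)\le z$ and to $(\xi,\zeta)\le z$, gives
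$$\alpha_n(\xi,\zeta)-\alpha_n(u,v)=o_\PP(\sqrt{\ell\tilde p}).$$
Next, $|\xi-u|=o(\bar u\vee\ell^2/n)$. The same proposition, in an orientation in which $u\le1/2$, gives
$$\alpha_n(\xi,1)-\alpha_n(u,1)=o_\PP\big(\{\ell(\bar u\vee\ell^2/n)\}^{1/2}\big).$$
This suffices, because $C_u^2(\bar u\vee\ell^2/n)\le c\tilde p$. The second margin is treated in the same way, which proves \eqref{lin}.

\medskip In Steps 2 and 3 we prove that
\begin{equation}\label{main}
\sup_{u,v}|\alpha_n(\psi_{u,v})|/\tilde\sigma(u,v)=\{1+o_\PP(1)\}\sqrt{2\ell}.
\end{equation}

\noindent\textbf{Step 2: upper bound.} It is enough to consider the points where $p=C$. Let $L=\sqrt\ell$. Obtain $\psi^0$ from $\psi_{u,v}$ by deleting the term $C_u\I\{U\le u\}$ if $\bar u>L\tilde p$, and likewise for $v$. By Lemma \ref{l3}(a) and \eqref{marg}, a deleted term has standard deviation $o(\sqrt{\tilde p})$ and contributes $o_\PP(\sqrt{\ell\tilde p})$ to $\alpha_n$. So it suffices to bound $|\alpha_n(\psi^0)|/\sigma_0$, where $\sigma_0^2=\Var\psi^0\vee\ell^2/n\sim\tilde\sigma^2$.

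If both terms are deleted, \eqref{up} applies. Group the remaining points according to $2^{-i-1}<\tilde p\le2^{-i}$. In the $i$th group, after adding a constant, $\psi^0$ vanishes outside the set $\{\bar U\wedge\bar V\le2L2^{-i}\}$, of mass at most $8L2^{-i}$. This is clear for the retained marginal terms. For the quadrant, suppose for instance that $\bar u\le L\tilde p$. Then either $u\le L\tilde p$, or $v\le p+1-u\le2L\tilde p$.

Apply Lemma \ref{l2} to the functions $\psi^0/\sigma_0$ of each group, with $s=1$, $t=\ell+\sqrt\ell$ and $M\le c\min(2^{i/2},\sqrt n/\ell)$. The resulting bound is $\sqrt{2\ell}+c\sqrt L$. The total exceptional probability is at most $ce^{-t}\log n\to0$.

\medskip\noindent\textbf{Step 3: lower bound.} By passing to subsequences, we may assume that one of the following two cases holds for all $n$.

\emph{Case 1: $e^\ell\ge\ell^9\log n$.} Choose an orientation in which $\E N_n=e^\ell$. Let $\lambda=2\ell-\ell^{2/3}$ and $A=\{g:f(g)\le\lambda^{-4}(g_1\wedge g_2)\}$. Every $g\notin A$ lies below a point $z$ of the form $(2^{-i},1)$ or $(1,2^{-i})$, with $2^{-i}\ge1/n$ and $f(z)\le2\lambda^4f(g)$. By Lemma \ref{l1}(c), $\omega(A^c)\le c\lambda^8\log n=o(e^\ell)$, so \eqref{big} holds.

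By Corollary \ref{cor}, w.h.p.\ there is a point $(u,v)$ at which
$$
\ell^2/n\le C\le(u\wedge v)/\lambda,\qquad\alpha_n(u,v)\ge\{1-o(1)\}\sqrt{2\ell C}.
$$
Since $1-u\ge v-C$ and $1-v\ge u-C$, we have $\bar u\wedge\bar v\ge(\lambda-1)C$. Lemma \ref{l3}(a) and \eqref{marg} now give $\tilde\sigma^2\sim C$ and $\alpha_n(\psi_{u,v})=\alpha_n(u,v)+o(\sqrt{\ell C})$, as required.

\emph{Case 2: $e^\ell<\ell^9\log n$.} Then $\ell\sim\log\log n$. The function $p$ is continuous and vanishes on the boundary. It is positive wherever the density of $C$ is positive. So there are points at which $p=p_i:=\ell^{-i}$, for $1\le i\le q:=\lfloor\log n/(2\log\ell)\rfloor$. At these points $\tilde\sigma=\sigma$, and we have $\log q\sim\ell$.

Let $\varphi_i$ be the corresponding functions $(\psi_{u,v}-\E\psi_{u,v})/\sigma$. They are bounded by $B=cn^{1/4}$. By Lemma \ref{l3}(b) and H\"older's inequality, for $i>j$,
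$$|\E\varphi_i\varphi_j|\le\|\varphi_i\|_{3/2}\|\varphi_j\|_3\le c(p_i/p_j)^{1/6}\le c\ell^{-1/6}.$$
By \cite[Proposition 2.1]{CCK}, the Kolmogorov distance between $\max_i\alpha_n(\varphi_i)$ and the maximum of a centred Gaussian vector with the same covariance is at most $c\{B^2\log^7(qn)/n\}^{1/6}\to0$. By Slepian's comparison with an equicorrelated vector, that Gaussian maximum is at least $\{1-o_\PP(1)\}\sqrt{2\log q}$. This completes the proof of \eqref{main}.

\medskip\noindent\textbf{Step 4: conclusion.} By \eqref{lin} and \eqref{main}, $C_n-C=O_\PP(w)=o_\PP(\tilde p)$. So the four quadrant frequencies of the $(\hat U_i,\hat V_i)$ are within $o_\PP(\tilde p)$ of the quadrant probabilities.

If $\bar u\ge\hat\ell_n/n$, then \eqref{lin} applies to the difference quotient $\hat C_u$, because $\ell/n=o(w)$. It gives
$$|\hat C_u-C_u|\sqrt{\bar u}=o_\PP(w\sqrt{n/\ell})=o_\PP(\sqrt{\tilde p}).$$
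If $\bar u<\hat\ell_n/n$, the same bound is trivial. The same holds for $v$, and both estimated derivatives lie in $[0,2]$. Hence $\hat\sigma_n^2=\sigma^2+o_\PP(\tilde p)$, and
$$w_n=\{1+o_\PP(1)\}\,\tilde\sigma\sqrt{2\ell/n},$$
which is of order $w$.

Finally, for $h_1\le1/2$, the kernel $k_{u,h_1}$ has integral $1$ and first moment $0$. Its $L^1$ norm is bounded uniformly, since its window contains $(0,1)$ or $(-1,0)$, which keeps $a_0a_2-a_1^2$ away from $0$. Inserting \eqref{lin} into \eqref{LL} therefore gives
$$\hat C_{n,\hat h}(u,v)-C(u,v)=n^{-1/2}\alpha_n(\psi_{u,v})+o_\PP(w).$$
The theorem follows from \eqref{main}.\qed

\appendix
\section{Proof of Proposition \ref{p2}}

We plant a signal on an orthant and choose its law so that the signal is strong but hard to detect. If an orthant cannot be profitably enlarged, the data must predict a thin slice beyond each of its faces. The orthant can then be located from the data, and \eqref{big} makes this rare. Mixture lower bounds are standard \cite{IS}. The first-order condition in Step 2 is analogous to the one for capacity-achieving inputs of a channel \cite[Chapter 4]{Ga}.

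Let $\Pi$ be a Poisson process with finite intensity measure $\rho$. Let $\Psi$ be a functional whose differences $D_y\Psi=\Psi(\Pi+\delta_y)-\Psi(\Pi)$ are bounded by $1$ in absolute value. We use two known facts.
\begin{itemize}
\item[(P1)] If $\rho=\rho_0+s\rho_1$, then $\frac d{ds}\E\Psi=\E\int D_y\Psi\,\rho_1(dy)$ \cite[Theorem 19.1]{LP}.
\item[(P2)] If $\int(D_y\Psi)^2\rho(dy)\le v$ always, then $\log\E e^{t\Psi}\le t\,\E\Psi+t^2v$ for $0\le t\le1$.
\end{itemize}
Fact (P2) follows by Herbst's argument from Wu's inequality \cite{Wu},
$$\operatorname{Ent}(e^\Psi)\le\E\Big[e^\Psi\int\big(D_y\Psi\,e^{D_y\Psi}-e^{D_y\Psi}+1\big)\rho(dy)\Big],$$
since $ae^a-e^a+1\le a^2$ for $a\le1$.

\medskip\noindent\textbf{Step 1: the variational problem.} Let $m=n+n^{2/3}$. For $\tau=(g,x)$, define a signal $b_\tau$ and its energy $\mathcal E(\tau)$ by
$$
\theta_g=\{m\lambda^2f(g)\}^{-1/2}\le1,\qquad b_\tau=\theta_g\I_{Q_x},\qquad\mathcal E(\tau)=m\int b_\tau^2\,d\mu=\frac{H(x)}{\lambda^2f(g)}.
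$$
The set $\Theta=\{(g,x):g\in A,\ x\ge g,\ \mathcal E(g,x)\le\lambda\}$ is compact. Let $P_0$ and $P_\tau$ be the Poisson laws with intensities $m\mu$ and $m(1+b_\tau)\mu$. Their likelihood ratio is
$$
\Lambda_\tau=\exp\Big\{\int\log(1+b_\tau)\,d\Pi-m\int b_\tau\,d\mu\Big\},\qquad\text{and}\quad\E_\tau\log\Lambda_\tau\le\mathcal E(\tau)/2 .
$$
For a probability measure $\nu$ on $\Theta$, put $\Lambda_\nu=\int\Lambda_\tau\,d\nu$ and $\mathcal K(\nu)=\E_0[\Lambda_\nu\log\Lambda_\nu]$. We minimize
$$
\mathcal K(\nu)-\lambda^{-2}\int\mathcal E\,d\nu
$$
over all $\nu$ under which $g$ has law $\omega(\cdot\cap A)/\omega(A)$.

These measures form a weakly compact set. The kernel $\E_0\Lambda_\tau\Lambda_{\tau'}=\exp(m\int b_\tau b_{\tau'}\,d\mu)$ is continuous, so $\nu\mapsto\Lambda_\nu$ is continuous into $L^2(P_0)$. By Fatou's lemma $\mathcal K$ is lower semicontinuous. Hence a minimizer exists, and from now on $\nu$ denotes one.

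By convexity of $\mathcal K$, the choice $x=g$ gives a value at most $\lambda^{-2}/2$. Therefore
\begin{equation}\label{KL}
\mathcal K(\nu)\le\lambda^{-2}/2+\lambda^{-1}\le2/\lambda .
\end{equation}
Let $\Theta_0=\{\tau\in\Theta:\mathcal E(\tau)\le\lambda-1\}$. In Steps 2--4 we show that $\nu(\Theta_0)\le1/\lambda$.

Consider the posterior mean $\bar b(y)=\int b_\tau(y)\Lambda_\tau\,d\nu/\Lambda_\nu\in[0,1]$. By direct computation and Jensen's inequality, for every configuration,
\begin{equation}\label{post}
D_y\log\Lambda_\nu=\log\{1+\bar b(y)\},\qquad m\int\bar b^2\,d\mu\le\lambda .
\end{equation}
The same holds with any nonzero finite positive measure on $\Theta$ in place of $\nu$.

\medskip\noindent\textbf{Step 2: the first-order condition.} Put $\eta_d=\lambda^{-1}$ and $\eta_{j-1}=\lambda^{-7}\eta_j^2$. Then $\eta_j\ge\lambda^{-c}$ and $\sum_{j=1}^d\eta_j\le1$.

For $\tau=(g,x)\in\Theta_0$, define $x=x^0\le x^1\le\dots\le x^d$ as follows. The point $x^j$ is obtained by raising the $j$th coordinate of $x^{j-1}$ to the least value at which the slice $S_j=Q_{x^j}\setminus Q_{x^{j-1}}$ satisfies $m\theta_g^2\mu(S_j)=\eta_j$. If there is no such value, the coordinate is raised to $1$. Let $J$ be the set of $j$ for which the value exists. The maps $\tau\mapsto\tau^j=(g,x^j)$ are Borel, from $\Theta_0$ into $\Theta$.

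Take a Borel subset of $\Theta_0$ and transport a fraction $\epsilon$ of its $\nu$-mass by $\tau\mapsto\tau^j$. This preserves the law of $g$, so the derivative of the objective at $\epsilon=0$ is nonnegative. We may differentiate under $\E_0$, since all the likelihood ratios lie between $e^{-m}$ and $2^{\Pi([0,1]^d)}$. As the subset is arbitrary, for $\nu$-almost every $\tau\in\Theta_0$ and every $j$,
\begin{equation}\label{foc}
\E_{\tau^j}\log\Lambda_\nu-\E_\tau\log\Lambda_\nu\ge\lambda^{-2}\{\mathcal E(\tau^j)-\mathcal E(\tau)\}.
\end{equation}
Fix such a $\tau$, and put
$$B_j=(\eta_j\lambda)^{-1/2}\,m\theta_g\int_{S_j}\bar b\,d\mu .$$
By \eqref{post}, $\pi(dy)=\lambda^{-1}m\,\bar b(y)^2\mu(dy)$ is a random measure of mass at most $1$. It does not depend on $\tau$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CSI}
B_j^2\le\pi(S_j)\le1 .
\end{equation}

Let $j\in J$. For $0\le s\le1$, let $P^s$ be the Poisson law with intensity $m\{1+(1-s)b_\tau+sb_{\tau^j}\}\mu$. By \eqref{foc}, (P1) and \eqref{post},
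$$
\lambda^{-2}\eta_j\le\int_0^1\sum_{i\le j}\sqrt{\eta_i\lambda}\;\E^sB_i\,ds\le d\lambda^{-3}\eta_j+\sqrt{\eta_j\lambda}\,\sup_s\E^sB_j .
$$
So $\sup_s\E^sB_j\ge\lambda^{-c}$ when $\lambda\ge2d$. Moreover $\E_\tau(dP^s/dP_\tau)^2\le\exp(\sum_i\eta_i)\le e$. Another use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{second}
\E_\tau B_j^2\ge\lambda^{-c},\qquad j\in J .
\end{equation}

\noindent\textbf{Step 3: all faces at once.} We can write $B_j=\Lambda_{\nu'}/\Lambda_\nu$, where
$$\nu'(d\tau')=(\eta_j\lambda)^{-1/2}\,m\theta_g\Big(\int_{S_j}b_{\tau'}\,d\mu\Big)\nu(d\tau').$$
This measure is nonzero by \eqref{second}. Applying \eqref{post} to $\nu$ and to $\nu'$, we get
$$|D_y\log B_j|\le1,\qquad\int(D_y\log B_j)^2\,m(1+b_\tau)\,d\mu\le4\lambda.$$
Since $B_j\le1$, \eqref{second} and (P2) give, for $0<t\le1$,
$$
-c\log\lambda\le\log\E_\tau B_j^t\le t\,\E_\tau\log B_j+4\lambda t^2 .
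$$
The choice $t=\sqrt{(\log\lambda)/\lambda}$ yields $\E_\tau\log B_j\ge-c\sqrt{\lambda\log\lambda}$. By \eqref{CSI} and Jensen's inequality,
\begin{equation}\label{prod}
\E_0\prod_{j\in J}\pi(S_j)\ge\E_\tau\Big[\Lambda_\tau^{-1}\prod_{j\in J}B_j^2\Big]\ge\exp\big(-\lambda/2-c\sqrt{\lambda\log\lambda}\big).
\end{equation}

\noindent\textbf{Step 4: locating the orthant.} With $z(\mathbf y)$ as in Section 3.1, define a measure on $[0,1]^d$ by
$$
\chi(W)=\sum_{J'\subset\{1,\dots,d\}}\E_0\,\pi^{\otimes J'}\{\mathbf y:z(\mathbf y)\in W\}.
$$
It has mass at most $2^d$ and does not depend on $\tau$. If $y^j\in S_j$ for all $j\in J$, then $x\le z(\mathbf y)\le x^d$. Since $\tau^d\in\Theta$, the point $z(\mathbf y)$ lies in
$$W_g=\{z\ge g:f(z)\le\lambda^3f(g)\}.$$
So, for $\nu$-almost every $\tau\in\Theta_0$, $\chi(W_g)$ is at least the right side of \eqref{prod}. On the other hand, Fubini's theorem and Lemma \ref{l1}(c) give
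$$
\int\chi(W_g)\,d\nu=\frac1{\omega(A)}\int_A\chi(W_g)\,\omega(dg)\le\frac{2^d(1+\lambda^3)^d}{\omega(A)} .
$$
By Markov's inequality and \eqref{big}, $\nu(\Theta_0)\le1/\lambda$ if $c_0$ is large enough.

\medskip\noindent\textbf{Step 5: return to a sample of size $n$.} Let $\nu^*$ be $\nu$ conditioned on $\Theta\setminus\Theta_0$. On this set $\lambda-1<\mathcal E\le\lambda$, so \eqref{pair} holds. By \eqref{KL} and Pinsker's inequality,
$$d_{TV}\Big(P_0,\int P_\tau\,d\nu^*\Big)\le\lambda^{-1/2}+\lambda^{-1}.$$
Let $\mu_\tau$ be the probability measure proportional to $(1+b_\tau)\mu$, so that $\mu_\tau\le2\mu$. Under $P_0$ or any $P_\tau$, the process has fewer than $n$ points with probability at most $2n^{-1/3}$. Otherwise, $n$ of its points chosen at random form an i.i.d.\ sample from $\mu$ or $\mu_\tau$, respectively. Since $A$ is nonempty, $n\ge\lambda^4$, and the stated total variation bound follows.

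Finally, $H(x)\le1/\lambda$ by \eqref{pair}. Hence, for large $\lambda$,
$$
\frac{\sqrt n\,\{\mu_\tau(Q_x)-H(x)\}}{\sqrt{H(x)}}=\sqrt{\frac{n\,\mathcal E(\tau)}m}\;\frac{1-H(x)}{1+\theta_gH(x)}\ge\sqrt{\lambda-1}\,(1-\lambda^{-1})^3\ge\sqrt\lambda-1 .
$$
This completes the proof.\qed

\end{document}
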